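\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{nota}{Notation}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{center}
\textbf{\large Nearly tight complexity bounds for randomized block-coordinate
algorithms under quasi-strong monotonicity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract}
Many convergence proofs for randomized and inertial block-coordinate methods compare the iterates only with a solution, and therefore apply to quasinonexpansive or quasi-strongly monotone operators. We study how much any algorithm can save under such a hypothesis. Consider a $\mu$-quasi-strongly monotone inclusion $0\in Ax+Bx$ on a sum of $m$ infinite-dimensional Hilbert spaces, where the $i$-th component of $B$ is $L_i$-Lipschitz and $L_i\ge2\mu$. We show that the optimal worst-case expected number of component evaluations for relative error $\varepsilon\le1/4$ is $\mu^{-1}(\sum_iL_i^{2/3})^{3/2}\log(1/\varepsilon)$, up to a factor $O(\sqrt{\log 2m})$. For equal constants $L_i=\ell$ it is $\Theta(m^{3/2}(\ell/\mu)\log(1/\varepsilon))$. In that case no sweeping rule and no inertial scheme improves on deterministic full updates by more than a constant factor in the worst case. The lower bound holds for all randomized algorithms, and the upper bound is attained by a single-loop inertial method. As applications, we show that the Krasnosel'skii--Mann iteration has the optimal order of complexity at high accuracy for a class of Lipschitz quasinonexpansive operators, and that strongly monotone equations with equal block constants are easier than quasi-strongly monotone ones by a power of $m$.

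\medskip
\noindent\textbf{MR(2000) Subject Classification} 47H09, 47J25, 90C25, 90C60

\section{Introduction}

A block-coordinate method looks for a zero of a sum $A+B$, or for a fixed point of an operator $T$, on a space $\mathbf H=H_1\oplus\cdots\oplus H_m$ by evaluating only a few components of the operator at each step. Such methods are used for large primal-dual and equilibrium problems because their iterations are cheap. They give a real saving only if the total number of component evaluations goes down as well. For smooth convex minimization, choosing the blocks at random is known to give such a saving [4].

Combettes and Pesquet [2] based a general theory of random sweeping on stochastic quasi-Fej\'er monotonicity, and Pesquet and Repetti [3] used it for primal-dual splitting. Wen, Yue, Tang and Peng [1] added an inertial step to the block-coordinate iteration of quasinonexpansive operators, with the aim of making it faster. These works concern convergence and leave the total cost open. Their fixed point arguments use the operator inequality only between an iterate and a solution $x^*$. The usual quantitative hypothesis of this type is \emph{quasi-strong monotonicity},
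\begin{equation}\label{Q}
\langle u+Bx,\,x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\text{for all }x\in\mathbf H,\ u\in Ax,
\end{equation}
and the usual regularity hypothesis on the components of $B$ is
\begin{equation}\label{Lip}
\|B_ix-B_iy\|\le L_i\|x-y\|\qquad\text{for all }x,y\in\mathbf H,\ 1\le i\le m.
\end{equation}

Several upper bounds are known. Write $\|L\|_s=(\sum_iL_i^s)^{1/s}$, and omit logarithmic factors. Full-vector methods such as Tseng's [5] use $O(m\|L\|_2/\mu)$ component evaluations. Kotsalis, Lan and Li [6] gave a randomized block method for variational inequalities of type \eqref{Q} with cost $O(m^2\max_iL_i/\mu)$. For strongly monotone problems, variance reduction [7] gives $O(\sqrt m\|L\|_1/\mu)$. Diakonikolas [8] obtained $O(\|L\|_{1/2}/\mu)$ for such problems, which shows a gain when the $L_i$ are far from uniform. Block methods under weak Minty conditions are studied in [9,\,10]. Lower bounds are available for finite sums [11,\,12], but we know of none that determines the dependence on the $L_i$ under \eqref{Q} and \eqref{Lip}.

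In this paper we determine that dependence up to a factor $O(\sqrt{\log2m})$. Let $\mathcal C(L,\mu,\varepsilon)$ be the least worst-case expected number of component evaluations with which a randomized algorithm reaches relative root mean square error $\varepsilon$, when the blocks are infinite-dimensional. For $L_i\ge2\mu$ and $\varepsilon\le1/4$ we prove, with absolute constants $c,C>0$, that
\begin{equation}\label{main}
\frac{c}{\sqrt{\log 2m}}\,\frac{\|L\|_{2/3}}{\mu}\log\frac1\varepsilon
\ \le\ \mathcal C(L,\mu,\varepsilon)\ \le\
C\,\frac{\|L\|_{2/3}}{\mu}\log\frac1\varepsilon .
\end{equation}
If all $L_i$ equal $\ell$, the factor $\sqrt{\log 2m}$ can be dropped. The complexity is then of order $m^{3/2}(\ell/\mu)\log(1/\varepsilon)$, which Tseng's method attains with neither randomness nor inertia. By contrast, for strongly monotone equations with the same constants, $m^{3/2}$ can be replaced by $m^{4/3}\log 2m$. So random sweeping does give a gain for monotone problems with equal constants, but no analysis that uses only \eqref{Q} and \eqref{Lip} can prove it.

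The lower bound is our main contribution. We add to $x-x^*$ a large Lipschitz vector field, called a mask, which is almost orthogonal to $x-x^*$ and so preserves \eqref{Q}. At the points an algorithm can reach, the mask is built from matrices of rank one and trace one. An affine combination of $n$ such matrices has norm at least $n^{-1/2}$. The mask, although deterministic, can therefore be removed no faster than independent noise can be averaged out, and this has to be done separately in each block.

Section 2 defines the model and proves three lemmas. Section 3 contains the lower bound. In Section 4 we give the algorithm and deduce \eqref{main}. Section 5 treats quasinonexpansive fixed point problems and strongly monotone equations, and ends with a comparison with earlier work.

\section{Block complexity and auxiliary results}

\begin{nota}
Let $H_1,\dots,H_m$ be separable real Hilbert spaces and $\mathbf H$ their direct sum. Subscripts denote blocks, as in $x=(x_1,\dots,x_m)$ and $Bx=(B_1x,\dots,B_mx)$, and superscripts denote iterations. We regard each $H_i$ as a subspace of $\mathbf H$. The resolvent of $A$ is $J_A=(\Id+A)^{-1}$, and $\E$ denotes expectation.
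\end{nota}

\begin{pro}\label{P}
Let $\mu>0$ and $L=(L_1,\dots,L_m)$ with $L_i\ge\mu$. Let $A:\mathbf H\to2^{\mathbf H}$ be maximally monotone and let $B:\mathbf H\to\mathbf H$ satisfy \eqref{Lip}. Assume that $A+B$ has a zero $x^*$ for which \eqref{Q} holds. Given $x^0\in\mathbf H$, approximate $x^*$.
\end{pro}

\begin{defn}\label{alg}
A \emph{randomized block algorithm} knows $A,L,\mu,x^0$ and draws a random seed. At step $n=1,2,\dots$ it chooses an index $i_n$ and a point $x^n\in\mathbf H$ as measurable functions of the seed and the previous answers. It then either evaluates $B_{i_n}x^n$, or stops and returns $\hat x=x^n$. After stopping, it is regarded as repeating its last choice at no cost.

For $H_1=\dots=H_m=\ell^2$, let $\mathcal C(L,\mu,\varepsilon)$ be the infimum of the numbers $Q$ for which some such algorithm, on every instance of Problem \ref{P}, makes at most $Q$ evaluations in expectation and satisfies $\E\|\hat x-x^*\|^2\le\varepsilon^2\|x^0-x^*\|^2$.
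\end{defn}

This definition allows arbitrary sweeping rules, inertial terms, preconditioners and memory. The lower bound will be expressed through
\begin{equation}\label{Gamma}
\Gamma(L)=\max\ \sum_g|I_g|^{3/2}\min_{i\in I_g}L_i ,
\end{equation}
where the maximum is over all partitions $(I_g)$ of $\{1,\dots,m\}$.

\begin{lem}\label{comb}
If $L_1\ge\dots\ge L_m$, then
\[
\Gamma(L)\ge\max_j j^{3/2}L_j\qquad\text{and}\qquad\|L\|_{2/3}\le\sqrt{8\log_2(2m)}\ \Gamma(L).
\]
\end{lem}

\begin{proof}
For the first inequality, take $\{1,\dots,j\}$ as one of the groups. For the second, let $n=\lfloor\log_2m\rfloor$, $I_0=\{1\}$ and $I_g=\{2^{g-1}+1,\dots,2^g\}$ for $1\le g\le n$. Put any remaining indices in one more group. By H\"older's inequality,
\[
\sum_iL_i^{2/3}\le\sum_{g=0}^n2^gL_{2^g}^{2/3}
\le2\sum_{g=0}^n\big(|I_g|^{3/2}L_{2^g}\big)^{2/3}\le2(n+1)^{1/3}\Gamma(L)^{2/3}.\qedhere
\]
\end{proof}

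The next lemma provides the mask. It is inspired by the Lipschitz self-maps of infinite-dimensional balls that have no approximate fixed points [13,\,14]. Fix a bijection $\pi:\{0,1,\dots\}^2\to\{1,2,\dots\}$ that sends the pairs with $\max(j,k)=n$ onto $\{n^2+1,\dots,(n+1)^2\}$. Then $\pi(j,k)>\max(j,k)$. If $M$ is a perfect square, $\pi$ identifies $\R^M$ with the space of matrices indexed by $0\le j,k<\sqrt M$, equipped with the Frobenius norm.

\begin{lem}\label{mask}
For every perfect square $M\ge1$ there is a map $h:\R^M\to\R^M$ with the following properties.\\
(i) $\|h(t)\|\le1$ for all $t$, and $h$ is $6$-Lipschitz.\\
(ii) $|\langle h(t),t\rangle|\le3$ for all $t$.\\
(iii) Let $n\ge0$ and $(n+1)^2\le M$, and suppose that $|t_k|\le M^{-1/2}$ for all $k>n$. Then $h(t)$ is supported on the first $(n+1)^2$ coordinates, and as a matrix it equals $\psi\psi^\top$ for a unit vector $\psi$.
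\end{lem}

\begin{proof}
Set $s_0=1$ and $s_k=(|t_k|-M^{-1/2})_+$ for $1\le k\le M$. For $0\le k\le M$ define
\[
\tau_k=\Big(\sum_{j>k}s_j^2\Big)^{1/2},\quad
\omega_k=\min\{1,(2-\tau_k)_+\},\quad
\bar s_k=\min\{1,s_k\},\quad c_k=\omega_k\bar s_k .
\]
The sequence $(\tau_k)$ is nonincreasing and $\tau_M=0$. Let $k_0$ be the first index with $\tau_k<2$. Then $\omega_k>0$ exactly when $k\ge k_0$, so
\begin{equation}\label{five}
\sum_{k:\ \omega_k>0}\bar s_k^2\le1+\tau_{k_0}^2\le5 .
\end{equation}
Let $k_1$ be the first index with $\tau_k\le1$. Then $\omega_k=1$ for $k\ge k_1$. Moreover $\sum_{k\ge k_1}s_k^2\ge1$, because either $k_1=0$ and $s_0=1$, or the sum equals $\tau_{k_1-1}^2$. It follows that $\sum_{k\ge k_1}\bar s_k^2\ge1$, and hence $\|c\|\ge1$. We put
\[
\psi=c/\|c\|,\qquad h(t)=(\psi_j\psi_k)_{0\le j,k<\sqrt M}.
\]

(i) Clearly $\|h(t)\|\le1$. Let primes refer to a second point $t'$. We have $\|\bar s-\bar s'\|\le\|t-t'\|$, and $|\omega_k-\omega_k'|\le\|t-t'\|$ for each $k$. If $\omega_k\ge\omega'_k$, write
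\[
c_k-c_k'=\omega_k'(\bar s_k-\bar s_k')+(\omega_k-\omega_k')\bar s_k ,
\]
where the last term vanishes unless $\omega_k>0$. If $\omega_k<\omega_k'$, exchange the roles of $t$ and $t'$. Applying \eqref{five} at both points gives $\|c-c'\|\le(1+\sqrt{10})\|t-t'\|$. Since $\|c\|\ge1$, the vector $\psi$ is the projection of $c$ onto the unit ball, so $\|\psi-\psi'\|\le\|c-c'\|$. Finally,
\[
\|h(t)-h(t')\|^2\le2-2\langle\psi,\psi'\rangle^2\le2\|\psi-\psi'\|^2,
\]
and $\sqrt2(1+\sqrt{10})<6$.

(ii) A nonzero entry of $h(t)$ has $j,k\ge k_0$, and hence $\pi(j,k)>k_0$. Therefore
\[
|\langle h(t),t\rangle|\le\Big(\sum_{k>k_0}t_k^2\Big)^{1/2}\le\tau_{k_0}+1\le3 .
\]

(iii) In this case $\psi$ is supported on $\{0,\dots,n\}$, and $n<\sqrt M$.
\end{proof}

Random rotations, combined with a threshold as in Lemma \ref{mask}(iii), are a standard tool for lower bounds against randomized algorithms [15,\,16]. We need a version that records which block received each answer.

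\begin{lem}\label{rot}
Let $H_i=\ell^2$ for all $i$, let $W\subset\ell^2$ be a finite-dimensional subspace, and let $\Pi$ be the orthogonal projection onto $W$. Let $\nu>0$ and $\hat B_iy=\nu(y_i+v_i(y))$, where $v_i:\mathbf H\to W$ is continuous. For every integer $N\ge0$ and every $\eta>0$ there is a random orthogonal operator $U=U_1\oplus\dots\oplus U_m$ with the following property.

Run any randomized block algorithm, with seed independent of $U$, on $B=U\hat BU^{-1}$. Set
\[
y^n=U^{-1}x^n,\qquad V_i^n=\spn\{v_i(y^s):1\le s<n,\ i_s=i\}.
\]
Then, with probability at least $3/4$,
\begin{equation}\label{good}
\dist(\Pi y_i^n,V_i^n)\le\eta\|(\Id-\Pi)y_i^n\|\qquad(1\le i\le m,\ 1\le n\le N+1).
\end{equation}
\end{lem}

\begin{proof}
Write $\ell^2=W\oplus\R^d\oplus F$ as an orthogonal sum, with $d>2(N+1)$. Let the $U_i$ be independent, Haar distributed on the orthogonal group of $W\oplus\R^d$, and equal to the identity on $F$. Fix the seed.

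The run involves $U$ only through the products $U_j^{-1}x_j^n$ and $U_{i_n}\hat B_{i_n}y^n$. In each of them the vector is determined by the results of earlier products. At any moment, let $D_j$ be the span of $F$, of the vectors $y_j^s$ computed so far, and of the vectors $\hat B_jy^s$ to which $U_j$ has been applied so far. The earlier results determine $U_j$ on $D_j$. By invariance of the Haar measure, conditionally on these results, the restrictions of the $U_j$ to $D_j^\perp$ are independent uniformly distributed isometries onto $(U_jD_j)^\perp$.

Thus $U_j^{-1}x_j^n$ is a known element of $D_j$ plus a known multiple of a uniformly distributed unit vector in $D_j^\perp$. Without changing the law of the run, we may generate this unit vector by projecting $\xi_j^n$ onto $D_j^\perp$ and normalizing, where the $\xi_j^n$ are independent standard Gaussian vectors in $W\oplus\R^d$. By induction on $n$,
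\[
y_j^n\in F+V_j^n+\Xi_j,\qquad\text{where }\Xi_j=\spn\{\xi_j^1,\dots,\xi_j^{N+1}\}.
\]
The law of $(\Pi\xi_j^n)_n$ does not depend on $d$, while the Gram matrix of $(d^{-1/2}(\Id-\Pi)\xi_j^n)_n$ tends to the identity in probability as $d\to\infty$. Hence, for large $d$, with probability at least $3/4$ we have $\|\Pi z\|\le\eta\|(\Id-\Pi)z\|$ for all $j$ and all $z\in\Xi_j$.

On this event, write $y_j^n=f+v+z$ with $f\in F$, $v\in V_j^n$ and $z\in\Xi_j$. Then $\Pi y_j^n-v=\Pi z$ and $\|(\Id-\Pi)z\|\le\|(\Id-\Pi)y_j^n\|$, which gives \eqref{good}.
\end{proof}

\section{A lower bound for randomized block-coordinate algorithms}

\begin{thm}\label{lower}
Let $H_i=\ell^2$ and $L_i\ge2\mu>0$ for all $i$. Let $x^0\in\mathbf H$, $r>0$, and let $N\ge0$ be an integer. For every randomized block algorithm there is an instance of Problem \ref{P}, with $A=0$ and $\|x^0-x^*\|=r$, on which, with probability at least $3/4$,
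\begin{equation}\label{lb}
\|x^n-x^*\|^2\ge\frac{r^2}{2}\exp\Big(-\frac{72000\,\mu\,(n-1)}{\Gamma(L)}\Big)\qquad(1\le n\le N+1).
\end{equation}
\end{thm}

\begin{proof}
By translation and scaling we may assume that $x^0=0$, $r=1$ and $\mu=1$.

\medskip\noindent
\textbf{Step 1. The operator.} Let $(I_g)$ be a partition attaining $\Gamma=\Gamma(L)$. Put $k_g=|I_g|$ and $\ell_g=\min_{i\in I_g}L_i\ge2$, and define
\[
\rho_g=\sqrt{\frac{k_g}{2\Gamma}},\qquad\sigma_g=\frac{\ell_g\rho_g}{60},\qquad
\alpha_i=\frac{\sqrt{k_g}\,\ell_g}{\Gamma}\quad(i\in I_g).
\]
Then $\rho_g\le1$, and
\begin{equation}\label{par}
\sum_i\alpha_i=1,\qquad\sum_g\sigma_g\rho_g\sqrt{k_g}=\frac1{120},\qquad
\frac{\alpha_i^2}{\sigma_g^2}=\frac{7200}{\Gamma}\quad(i\in I_g).
\end{equation}
Fix any $K\ge8$, and an integer $J\ge1$ such that $4^{-J}\le\frac12e^{-72000N/\Gamma}$. Let $M_0=0$, $M_n=(M_{n-1}+1)^2$ and $M=M_{N+1}$. Let $h$ be the map of Lemma \ref{mask} for this $M$.

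Choose in $\ell^2$ a unit vector $e$ and $J+1$ copies of $\R^M$, all mutually orthogonal, and let $W$ be their span. For $0\le l\le J$, let $\iota_l$ be the embedding of the $l$-th copy, and let $y_{i,l}\in\R^M$ be the corresponding part of $y_i$. The solution will be $a=(\sqrt{\alpha_i}\,e)_{1\le i\le m}$, which has norm one. We write $R=R(y)=\|y-a\|$.

Next we define continuous piecewise affine functions on $[0,\infty)$, with breakpoints only at the points named.
\begin{itemize}
\item For $1\le l\le J$, $\beta_l$ equals $1$ at $2^{-l}$ and vanishes outside $(2^{-l-1},2^{-l+1})$.
\item $\beta_0$ equals $1$ on $[1,K]$ and vanishes outside $(1/2,2K)$.
\item $\chi$ equals $1$ on $[0,K]$ and coincides with $\beta_0$ on $[K,\infty)$.
\end{itemize}
Each $\beta_l$ is $2^{l+1}$-Lipschitz, $\sum_l\beta_l\le1$, and
\begin{equation}\label{unity}
\sum_{l=0}^J\beta_l(R)=\chi(R)\qquad\text{for }R\ge2^{-J}.
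\end{equation}
Call $l$ \emph{active} at $y$ if $\beta_l(R(y))>0$. At most two indices are active, and they are consecutive. An active index satisfies $2^{-l}<2R$. If $l\ge1$, it also satisfies $2^{-l}>R/2$.

For $i\in I_g$ we now set
\begin{gather*}
t_{g,l}(y)=\frac{2^l}{\rho_g\sqrt{k_g}}\sum_{j\in I_g}y_{j,l},\qquad
Z_i(y)=\sigma_g\sum_{l=0}^J\beta_l(R)\,2^{-l}\,\iota_lh\big(t_{g,l}(y)\big),\\
v_i(y)=Z_i(y)-\chi(R)a_i,\qquad \hat B_iy=\tfrac43\big(y_i+v_i(y)\big).
\end{gather*}

\medskip\noindent
\textbf{Step 2. $\hat B$ satisfies \eqref{Q} and \eqref{Lip}, with $A=0$ and solution $a$.} Clearly $\hat Ba=0$. The map $t_{g,l}$ is $2^l/\rho_g$-Lipschitz. The points $2^{-l}$, $0\le l\le J+1$, cut $[0,\infty)$ into closed intervals, on each of which at most two of the $\beta_l$ are not identically zero. If $R(y)$ and $R(y')$ lie in the same interval, Lemma \ref{mask}(i) gives
\[
\|Z_i(y)-Z_i(y')\|\le\sigma_g\Big(4+\frac6{\rho_g}\Big)\|y-y'\|\le\frac{\ell_g}6\|y-y'\|.
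\]
Since $R$ is convex, every segment splits into finitely many pieces of this kind, so the estimate holds for all $y,y'$. Consequently $\hat B_i$ is Lipschitz with constant at most
\[
\frac43\Big(1+\frac1K+\frac{\ell_g}6\Big)\le\frac32+\frac29\ell_g\le L_i .
\]

We have $\langle Z(y),a\rangle=0$. By Lemma \ref{mask}(ii) and \eqref{par},
\begin{align*}
|\langle Z(y),y-a\rangle|
&=\Big|\sum_{g,l}\sigma_g\rho_g\sqrt{k_g}\,\beta_l(R)4^{-l}\big\langle h(t_{g,l}(y)),t_{g,l}(y)\big\rangle\Big|\\
&\le\frac1{120}\cdot4R^2\cdot3=\frac{R^2}{10}.
\end{align*}
Also $\chi(R)\ne1$ only if $R>8$, and then $|\langle a,y-a\rangle|\le R\le R^2/8$. Hence
\begin{align*}
\langle\hat By,y-a\rangle
&=\tfrac43\big(R^2+(1-\chi(R))\langle a,y-a\rangle+\langle Z(y),y-a\rangle\big)\\
&\ge\tfrac43\big(1-\tfrac18-\tfrac1{10}\big)R^2\ge R^2 .
\end{align*}
For any block-diagonal orthogonal $U$, the operator $U\hat BU^{-1}$ has the same two properties, with solution $Ua$.

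\medskip\noindent
\textbf{Step 3. The span of the answers in one block.} Call $y$ \emph{regular} if $R(y)\ge2^{-J}$ and, for every $g$ and every active $l$, the matrix $h(t_{g,l}(y))$ has the form $\psi\psi^\top$ with $\|\psi\|=1$.

Let $i\in I_g$, and let $V$ be the span of the vectors $v_i(y^s)$ for a finite family of regular points $y^s$. Let $n_l$ be the number of members of the family at which $l$ is active. We claim that
\begin{equation}\label{dist}
\dist(a_i,V)^2\ge\Big(\frac1{\alpha_i}+\sum_{l=0}^J\frac{4^ln_l}{\sigma_g^2}\Big)^{-1}.
\end{equation}
Take $v=\sum_sc_sv_i(y^s)$, and put
\[
X_l=\sum_sc_s\beta_l(R(y^s))\,h(t_{g,l}(y^s)),\qquad\theta=\sum_sc_s\chi(R(y^s)).
\]
By regularity and \eqref{unity}, $\theta=\sum_l\operatorname{tr}X_l$. The matrix $X_l$ is symmetric and has rank at most $n_l$, so $|\operatorname{tr}X_l|\le\sqrt{n_l}\,\|X_l\|$. (Vyb\'iral [17] uses an inequality of this type for lower bounds in numerical integration.) Moreover,
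\[
\|a_i-v\|^2=\alpha_i(1+\theta)^2+\sum_l\sigma_g^24^{-l}\|X_l\|^2 .
\]
The Cauchy--Schwarz inequality now gives
\begin{align*}
1=(1+\theta)-\sum_l\operatorname{tr}X_l
&\le|1+\theta|+\sum_l\sqrt{n_l}\,\|X_l\|\\
&\le\Big(\frac1{\alpha_i}+\sum_l\frac{4^ln_l}{\sigma_g^2}\Big)^{1/2}\|a_i-v\|,
\end{align*}
which proves \eqref{dist}.

\medskip\noindent
\textbf{Step 4. The run of the algorithm.} Choose $\eta\in(0,1]$ such that $2^{J+1}K\eta/\rho_g\le M^{-1/2}$ for all $g$. By Lemma \ref{rot} and Fubini's theorem, there is a fixed $U$ for which \eqref{good} has probability at least $3/4$ over the seed. We take $B=U\hat BU^{-1}$ and work on that event. Put $R_n=R(y^n)=\|x^n-x^*\|$. For $i\in I_g$, define
\[
q_i^n=\frac1{\alpha_i}+\sum_{s<n,\ i_s=i}\ \ \sum_{l\text{ active at }y^s}\frac{4^l}{\sigma_g^2},
\qquad\Psi_n=\sum_i\alpha_i^2q_i^n .
\]
Then $\Psi_1=1$ and $(\Psi_n)$ is nondecreasing. We prove the following by induction on $n$.
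\begin{itemize}
\item[(a)] The points $y^1,\dots,y^{n-1}$ are regular.
\item[(b)] For every $i$, the elements of $V_i^n$ vanish beyond coordinate $M_{n-1}$ in each copy of $\R^M$.
\item[(c)] $\Psi_n\le(1+72000/\Gamma)^{n-1}$.
\end{itemize}
These statements hold for $n=1$. Assume them for some $n\le N+1$. By \eqref{good},
\[
\dist(a_i,V_i^n)\le\|a_i-\Pi y_i^n\|+\eta\|(\Id-\Pi)y_i^n\|\le\sqrt2\,\|y_i^n-a_i\|.
\]
We combine this with (a), \eqref{dist}, and the inequality $1=(\sum_i\alpha_i)^2\le\Psi_n\sum_i1/q_i^n$. The result is
\begin{equation}\label{RP}
2R_n^2\ge\sum_i\frac1{q_i^n}\ge\frac1{\Psi_n}.
\end{equation}
Together with (c), this proves \eqref{lb} for this $n$. In particular, $R_n\ge2^{-J}$.

If $R_n\ge2K$, no index is active, $y^n$ is regular, and $v_{i_n}(y^n)=0$. Suppose that $R_n<2K$. Then $\sum_j\|(\Id-\Pi)y_j^n\|^2\le R_n^2<4K^2$. By (b) and \eqref{good}, the part of $t_{g,l}(y^n)$ beyond coordinate $M_{n-1}$ has norm at most
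\[
\frac{2^l}{\rho_g\sqrt{k_g}}\sum_{j\in I_g}\eta\|(\Id-\Pi)y_j^n\|\le\frac{2^{J+1}K\eta}{\rho_g}\le M^{-1/2}.
\]
Since $(M_{n-1}+1)^2=M_n\le M$, Lemma \ref{mask}(iii) shows that $y^n$ is regular and that $h(t_{g,l}(y^n))$ vanishes beyond coordinate $M_n$. In both cases (a) and (b) hold for $n+1$.

Finally, an index $l\ge1$ that is active at $y^n$ satisfies $4^l<4/R_n^2\le8\Psi_n$, by \eqref{RP}. The bound $4^l\le8\Psi_n$ also holds for $l=0$. The active indices are consecutive and there are at most two, so the sum of $4^l$ over them is at most $10\Psi_n$. By \eqref{par},
\[
\Psi_{n+1}\le\Psi_n+\frac{7200}\Gamma\cdot10\Psi_n .
\]
This is (c) for $n+1$, and the induction is complete. It also shows that $y^1,\dots,y^{N+1}$ are all regular.
\end{proof}

\section{A randomized inertial block-coordinate algorithm}

We now give a method that nearly matches Theorem \ref{lower}. It is Tseng's forward-backward-forward step [5] with a table of stored components, as in SAGA [18]. Its inertial term has negative coefficients and pulls the iterate towards the points where the components were stored. This device comes from Alacaoglu and Malitsky [7], who use a single stored point. A closely related scheme with a memory term for each component is used for convex-concave problems in [19].

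Set
\[
\mathcal L=\|L\|_{2/3},\qquad p_i=(L_i/\mathcal L)^{2/3},\qquad\theta_i=\frac{p_i^2}2,\qquad\tau=\frac1{2\mathcal L}.
\]
Then $\sum_ip_i=1$ and $\theta:=\sum_i\theta_i\le1/2$. Let $w^{0,i}=x^0\in\mathbf H$ for all $i$. For $n\ge0$, draw $i_n$ and $j_n$ from the law $(p_i)$, independently of each other and of the past, and compute
\begin{equation}\label{method}
\left\{
\begin{array}{l}
z^n=x^n-\sum_i\theta_i(x^n-w^{n,i}),\\[3pt]
y^n=J_{\tau A}(z^n-\tau b^n),\quad\text{where }b^n=(B_iw^{n,i})_{1\le i\le m},\\[3pt]
x^{n+1}=y^n-\tau p_{i_n}^{-1}\big(B_{i_n}y^n-b^n_{i_n}\big),\\[3pt]
w^{n+1,j_n}=x^{n+1},\qquad w^{n+1,i}=w^{n,i}\quad(i\ne j_n).
\end{array}\right.
\end{equation}
The third line changes only block $i_n$ of $y^n$. Since $b^n$ is stored, $n$ iterations take at most $m+2n$ component evaluations.

\begin{thm}\label{upper}
On every instance of Problem \ref{P}, the iterates of \eqref{method} satisfy
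\[
\E\|x^n-x^*\|^2\le2\Big(1-\frac{\mu}{4\|L\|_{2/3}}\Big)^n\|x^0-x^*\|^2 .
\]
In particular, $x^n\to x^*$ strongly almost surely.
\end{thm}

\begin{proof}
Fix $n$ and drop it from the notation. Write $x^+=x^{n+1}$, and let $\E_n$ be the expectation over $i_n$ and $j_n$. We have $u:=(z-y)/\tau-b\in Ay$, and
\[
\E_nx^+=z-\tau(u+By),\qquad
\E_n\|x^+-y\|^2\le\sum_i\frac{\tau^2L_i^2}{p_i}\|y-w^i\|^2=\sum_i\frac{\theta_i}2\|y-w^i\|^2 .
\]
Consider the identity
\[
\|x^+-x^*\|^2=\|z-x^*\|^2-\|z-y\|^2+2\langle x^+-z,y-x^*\rangle+\|x^+-y\|^2 .
\]
The function $z\mapsto\|z-x^*\|^2-\|z-y\|^2$ is affine, and $z=(1-\theta)x+\sum_i\theta_iw^i$. Taking expectations and using \eqref{Q}, we obtain
\begin{equation}\label{one}
\E_n\|x^+-x^*\|^2\le(1-\theta)\|x-x^*\|^2+\sum_i\theta_i\|w^i-x^*\|^2-\Delta,
\end{equation}
where
\[
\Delta=(1-\theta)\|x-y\|^2+\sum_i\frac{p_i^2}4\|w^i-y\|^2+\frac\mu{\mathcal L}\|y-x^*\|^2 .
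\]
Let $\Phi_n=(1-\theta)\|x-x^*\|^2+\frac12\sum_ip_i\|w^i-x^*\|^2$. Since $j_n$ is independent of $x^+$,
\[
\E_n\Phi_{n+1}=\E_n\|x^+-x^*\|^2+\sum_i\Big(\frac{p_i}2-\theta_i\Big)\|w^i-x^*\|^2\le\Phi_n-\Delta
\]
by \eqref{one}. On the other hand,
\[
\Phi_n\le2(1-\theta)\|x-y\|^2+\sum_ip_i\|w^i-y\|^2+3\|y-x^*\|^2 .
\]
We have $1\ge p_i\ge L_i/\mathcal L\ge\mu/\mathcal L$, so a termwise comparison gives $\Delta\ge\mu\Phi_n/(4\mathcal L)$. The estimate follows, because $\Phi_0=(\frac32-\theta)\|x^0-x^*\|^2$ and $\frac32-\theta\le2(1-\theta)$. It implies that $\sum_n\|x^n-x^*\|^2<\infty$ almost surely.
\end{proof}

Combining the two bounds gives our main result.

\begin{thm}\label{both}
Let $L_i\ge2\mu>0$ for all $i$, and let $0<\varepsilon\le1/4$. Then
\[
\frac1{288000}\,\frac{\Gamma(L)}\mu\log\frac1\varepsilon\ \le\ \mathcal C(L,\mu,\varepsilon)\ \le\
23\,\frac{\|L\|_{2/3}}\mu\log\frac1\varepsilon .
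\]
In particular, \eqref{main} holds. If $L_i=\ell$ for all $i$, then
\[
\mathcal C(L,\mu,\varepsilon)=\Theta\Big(m^{3/2}\,\frac\ell\mu\,\log\frac1\varepsilon\Big),
\]
and this order is attained by a deterministic method that always evaluates all $m$ components.
\end{thm}

\begin{proof}
By Theorem \ref{upper}, $m+2\lceil(4\mathcal L/\mu)\log(2/\varepsilon^2)\rceil$ evaluations suffice. The upper bound follows from $m+2\le3\mathcal L/\mu$, $\log(1/\varepsilon)\ge1$ and $\log(2/\varepsilon^2)\le\frac52\log(1/\varepsilon)$.

For the lower bound, take an algorithm and a number $Q$ as in Definition \ref{alg}. Apply Theorem \ref{lower} with $N=\lfloor4Q\rfloor$. By Markov's inequality, the algorithm stops after at most $N$ evaluations with probability at least $3/4$. Thus \eqref{lb} applies to its output with probability at least $1/2$, and
\[
\varepsilon^2\ge\tfrac14\exp\big(-288000\,\mu Q/\Gamma(L)\big).
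\]
The bound follows because $\log(1/(4\varepsilon^2))\ge\log(1/\varepsilon)$.

Lemma \ref{comb} now gives \eqref{main}. For equal constants it gives $\Gamma(L)\ge m^{3/2}\ell=\|L\|_{2/3}$. For the last assertion, regard $\mathbf H$ as a single block, on which $B$ is $\sqrt m\,\ell$-Lipschitz. Then \eqref{method} is Tseng's deterministic method, and each of its evaluations costs $m$ component evaluations.
\end{proof}

\section{Applications}

\subsection{Fixed points of quasinonexpansive operators}

Recall that $T$ is quasinonexpansive if $\|Tx-z\|\le\|x-z\|$ for every $x$ and every fixed point $z$. Suppose that $T$ has a fixed point $z$ within distance $r$ of $x^0$. The Krasnosel'skii--Mann iteration $x^{n+1}=\frac12(x^n+Tx^n)$ satisfies
\[
\|x^{n+1}-z\|^2\le\|x^n-z\|^2-\tfrac14\|x^n-Tx^n\|^2 .
\]
It therefore finds a point with $\|x-Tx\|\le\varepsilon$ within $m\lceil4r^2/\varepsilon^2\rceil$ component evaluations. For nonexpansive $T$, Halpern's iteration reduces this to $O(m\lceil r/\varepsilon\rceil)$ [20]. The next theorem shows that in the quasinonexpansive class the order $mr^2/\varepsilon^2$ cannot be improved for small $\varepsilon$, even if the components of $\Id-T$ have small Lipschitz constants. It applies in particular to the randomized inertial iteration (3.2) of [1], whatever its parameters.

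\begin{thm}\label{qne}
Let $H_i=\ell^2$, $x^0\in\mathbf H$, $r>0$ and $0<\varepsilon\le r/(600m^{1/4})$. Consider a randomized block algorithm that evaluates at most $10^{-11}mr^2/\varepsilon^2$ components of $T$ and returns $\hat x$. There is a quasinonexpansive $T:\mathbf H\to\mathbf H$ such that\\
(i) $T$ has a fixed point at distance $r$ from $x^0$;\\
(ii) every component of $\Id-T$ is $m^{-1/2}$-Lipschitz;\\
(iii) $\|\hat x-T\hat x\|>\varepsilon$ with probability at least $3/4$.
\end{thm}

\begin{proof}
We may assume that $x^0=0$ and $r=1$. Put $\Lambda=(400\varepsilon)^{-2}$, so that $\Lambda\ge\frac94\sqrt m$. Use the construction in the proof of Theorem \ref{lower} with a single group and
\[
\mu=1,\qquad L_i=\Lambda/\sqrt m,\qquad K=\max\{8,\sqrt\Lambda\},\qquad N=\lfloor10^{-11}m/\varepsilon^2\rfloor .
\]
Then $\Gamma=m\Lambda$, and the only parameter $\sigma_g=\sigma$ satisfies $m\sigma^2=\Lambda/7200$. Let $T=\Id-B/\Lambda$. Evaluating a component of $T$ is equivalent to evaluating one of $B$. Properties (i) and (ii) are clear.

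Since $\|Z(y)\|\le2\sqrt m\,\sigma R$, we have
\[
\|\hat By\|\le\tfrac43\big(1+\tfrac18+\sqrt{\Lambda/1800}\big)R\le\sqrt{2\Lambda}\,R .
\]
By \eqref{Q}, it follows that $\|Bx\|^2\le2\Lambda\langle Bx,x-x^*\rangle$. The point $x^*$ is the only zero of $B$, so $T$ is quasinonexpansive.

We have $72000N/\Gamma\le\log2$. Hence, with probability at least $3/4$, the point $y=U^{-1}\hat x$ is regular and $R=R(y)\ge1/2$. Note that \eqref{Q} implies $\|\hat By\|\ge R$. If $R>K$, this gives $\|\hat By\|\ge\sqrt\Lambda$. If $1/2\le R\le K$, then $\beta_0(R)+\beta_1(R)=1$ and no other index is active, so
\[
\|Z(y)\|^2=m\sigma^2\big(\beta_0(R)^2+\tfrac14\beta_1(R)^2\big)\ge\frac{\Lambda}{36000}.
\]
In this case $Z(y)=\frac34\hat By-(y-a)$, and therefore $\|Z(y)\|\le2\|\hat By\|$. In both cases $\|\hat By\|\ge\sqrt\Lambda/380$. Thus $\|\hat x-T\hat x\|\ge1/(380\sqrt\Lambda)>\varepsilon$.
\end{proof}

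\subsection{A separation from strongly monotone equations}

For $m=1$, the bound of order $(\ell/\mu)\log(1/\varepsilon)$ in Theorem \ref{both} is also the standard bound for strongly monotone operators. With many blocks the two classes behave differently. The proof below combines a hybrid proximal extragradient step [21] on a random set of blocks with a leave-one-out argument of the kind used in learning theory [22]. We need only an exponent below $3/2$, and we do not claim that $4/3$ is optimal.

\begin{thm}\label{mono}
In Problem \ref{P}, let $A=0$, let $L_i=\ell\ge2\mu$ for all $i$, and let $B$ be $\mu$-strongly monotone. For $0<\varepsilon\le1/4$, there is a randomized block algorithm that achieves $\E\|\hat x-x^*\|^2\le\varepsilon^2\|x^0-x^*\|^2$ with an expected number of evaluations
\[
O\Big(m^{4/3}\log(2m)\,\frac\ell\mu\,\log\frac1\varepsilon\Big).
\]
\end{thm}

\begin{proof}
Put $\lambda=2\ell$ and $p=m^{-1/3}$, and let $x$ be the current point. For $S\subset\{1,\dots,m\}$, let $P_S$ be the projection onto the blocks in $S$. On the range of $P_S$, the map $u\mapsto\lambda u+P_SB(x+u)$ is $\lambda$-strongly monotone and $(\lambda+\sqrt{|S|}\,\ell)$-Lipschitz. So there is a unique $w=w(S)$ with
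\[
w=x-\lambda^{-1}P_SBw .
\]
One iteration runs as follows. Form $S$ by including each index independently with probability $p$, and write $D=\|w(S)-x\|$. Compute a point $\tilde w\in x+P_S\mathbf H$ with $\|\tilde w-w\|\le D/(10\sqrt m)$. By the deterministic single-block case of Theorem \ref{upper}, started at $u=0$, this takes $O(|S|^{3/2}\log2m)$ component evaluations. Then set
\[
x^+=x-\gamma B\tilde w,\qquad\gamma=p/(5\lambda).
\]
Since $\E|S|^{3/2}\le(\E|S|^2)^{3/4}\le2m$, the expected cost of an iteration is $O(m\log2m)$.

\medskip\noindent
\textbf{Step 1. Adding one block.} Let $i\notin S$, $w=w(S)$ and $w'=w(S\cup\{i\})$. Then $w'-w=u+f$, where $u=-\lambda^{-1}P_S(Bw'-Bw)$ and $f=-\lambda^{-1}B_iw'\in H_i$. Put $b=B_iw'-B_iw$. Monotonicity between $w$ and $w'$ gives $\lambda\|u\|^2\le\langle b,f\rangle$. By \eqref{Lip},
\[
\|b\|^2\le\ell^2(\|u\|^2+\|f\|^2)\le\tfrac\ell2\|b\|\|f\|+\ell^2\|f\|^2 .
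\]
Hence $\|b\|\le2\ell\|f\|=\|B_iw'\|$. It follows that $\|B_iw(S)\|\le2\|B_iw(S\cup\{i\})\|$ for all $S$ and $i$. For random $S$, the right-hand side is independent of the event $i\in S$. Squaring, taking expectations and summing over $i$, we get
\begin{equation}\label{gen}
\E\|Bw\|^2\le\frac4p\,\E\|P_SBw\|^2=\frac{4\lambda^2}p\,\E D^2 .
\end{equation}

\medskip\noindent
\textbf{Step 2. Contraction.} We have $\|\tilde w-w\|\le D/10$ and $\|B\tilde w-Bw\|\le\lambda D/20$. By \eqref{gen}, $\E\|B\tilde w\|^2\le5\lambda^2p^{-1}\E D^2$. Since $P_SBw=\lambda(x-w)$ and $\mu\le\lambda/4$,
\begin{align*}
\langle B\tilde w,x-\tilde w\rangle&\ge\big(1-\tfrac1{10}-\tfrac1{20}-\tfrac1{200}\big)\lambda D^2,\\
\langle B\tilde w,\tilde w-x^*\rangle&\ge\tfrac\mu2\|x-x^*\|^2-\mu\|\tilde w-x\|^2
\ge\tfrac\mu2\|x-x^*\|^2-\tfrac{121}{400}\lambda D^2 .
\end{align*}
Adding these gives $2\langle B\tilde w,x-x^*\rangle\ge\mu\|x-x^*\|^2+\lambda D^2$. Therefore
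\begin{align*}
\E\|x^+-x^*\|^2&\le(1-\gamma\mu)\|x-x^*\|^2-\gamma\lambda\Big(1-\frac{5\gamma\lambda}p\Big)\E D^2\\
&=\Big(1-\frac{p\mu}{10\ell}\Big)\|x-x^*\|^2 .
\end{align*}
So $O(m^{1/3}(\ell/\mu)\log(1/\varepsilon))$ iterations suffice.
\end{proof}

\begin{rmk}
We close with the relation to earlier work and the limits of the results.

\noindent(i) We have $\|L\|_{2/3}\le\sqrt m\|L\|_1\le m\|L\|_2$ and $\|L\|_{2/3}\le\|L\|_{1/2}\le m^2\max_iL_i$. So the dependence on $L$ in Theorem \ref{upper} is at least as good as in each bound quoted from [5--8] in the introduction. For $L_j=L_1j^{-3/2}$ it is smaller than all of them by a factor of order at least $\sqrt m/\log^{3/2}(2m)$.

\noindent(ii) If $L_j=L_1j^{-s}$ with $s\ge0$ and $s\ne3/2$, then $\|L\|_{2/3}\le C_s\max_jj^{3/2}L_j$. The two bounds of Theorem \ref{both} then agree up to a factor depending only on $s$. For general constants we have not closed the gap of order $\sqrt{\log2m}$.

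\noindent(iii) Under \eqref{Q} and \eqref{Lip} with equal constants $\ell\ge2\mu$, no dimension-independent guarantee for any algorithm can beat the order of Tseng's method. This covers every stochastic quasi-Fej\'er argument that uses only these two hypotheses. Theorem \ref{mono} goes below that order because Step 1 of its proof applies monotonicity between two points, neither of which is the solution.

\noindent(iv) We count only evaluations of components of $B$. As written, \eqref{method} stores $m$ points of $\mathbf H$ and applies the full resolvent of $A$ once per iteration. The lower bounds also hold in sufficiently large finite dimension, but the dimension our construction needs is doubly exponential in the number of evaluations. They do not address blocks of fixed small dimension.
\end{rmk}

\end{document}
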